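# Additive Tensoring: The Optimal Use of Slice Sums in Low-Memory Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme tensoring saves optimizer memory by reshaping a $d$-dimensional gradient into a tensor of order $p$ and keeping one sum of squares per slice. A geometric mean turns these sums into step sizes. We determine the best regret that the slice sums can guarantee. On the cube, it is exactly the largest value $\Psi$ of AdaGrad's trace over all accumulators with those slice sums. We give a tuning-free algorithm with regret at most $2\Psi$ at every order, and the constant is optimal. Its step sizes are *sums* of per-slice rates, and its memory is within a constant factor of that of extreme tensoring. The geometric mean can lose a factor $\Omega(d^{(p-1)/4p})$ against it, for every tensor index and learning rate schedule. Every other exponent also loses a polynomial factor.

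## 1 Introduction

Diagonal AdaGrad [5, 16] keeps the sum $V$ of the squared gradients, one number per parameter, and its regret scales with $\sum_I\sqrt{V[I]}$. Chen, Agarwal, Hazan, Zhang and Zhang [2] proposed *extreme tensoring* to avoid storing $V$. They arrange the coordinates in a $d_1\times\dots\times d_p$ array and retain only the $d_1+\dots+d_p$ sums of $V$ over slices. Each entry of $V$ is then replaced by the geometric mean of its $p$ slice sums.

This design makes two separate choices: what to store, and how to convert it into step sizes. The regret bound of [2] does not tell us which choice is responsible for the loss against AdaGrad. We therefore keep the first choice and optimize the second. *How small a regret can the slice sums guarantee, and which step sizes achieve it?*

No guarantee can beat AdaGrad's trace on the worst accumulator that has the observed slice sums. We show that this is the only obstruction. Our algorithm, *additive tensoring*, builds a surrogate accumulator from the current iterate and step sizes. It then adjusts one rate per slice until the surrogate has the observed slice sums. Because each step size is a sum of these rates, the error of the surrogate cancels exactly in the regret.

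### 1.1 Related work

**Compressed accumulators.** Diagonal Shampoo [10], Adafactor [14] and extreme tensoring [2] multiply powers of slice sums. SM3 [1] takes minima of accumulated slice maxima. Count-sketch optimizers [15] hash the accumulator, and Sketchy [7] compresses its full-matrix counterpart. To our knowledge, the optimal regret as a function of the slice sums was not known for any $p\ge2$.

**Structured preconditioners.** Building on [9], Xie et al. [17] compete with the best preconditioner in a matrix subalgebra. In the diagonal case this means one step size per block of a partition, as in row-wise and column-wise AdaGrad [18]. Their analysis needs preconditioners that increase over time, and they show that the optimal Kronecker-factored preconditioner need not do so. Our slices overlap, and our analysis uses no monotonicity. Overlapping groups can also be handled by adding the iterates of parameter-free learners [3], at the cost of logarithmic factors.

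**Sufficient statistics.** Foster, Rakhlin and Sridharan [8] showed that an achievable regret bound expressed through additive statistics can be achieved while storing only those statistics. Their principle already suggests that some strategy based on the gradient sum and the slice sums attains our bound. That strategy is defined through a supremum over all martingales. We find an explicit one and show how to compute it in small memory. Our scalar inequality (Lemma 4.5) is a reparametrized, pathwise form of the special function of Osękowski [13], which [8] connected to AdaGrad.

**Our contributions:**

- We identify the exact minimax regret $\Psi$ given the slice sums, and attain $2\Psi$ without knowing them in advance (Theorems 4.1 and 4.2). The upper bound extends to every linear sketch of the accumulator (Theorem 4.7).
- We show that under a sorted tensor index, the slice sums give AdaGrad's guarantee up to a universal constant, even when there are only $2\log_2 d$ of them (Theorem 5.1).
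- We prove polynomial lower bounds on the actual regret of the geometric mean and of every other fixed exponent (Theorem 5.2).
- We give an implementation with regret $3\Psi$ that makes polylogarithmically many passes over each gradient (Theorem A.1).

## 2 Preliminaries

### 2.1 Online optimization on the cube

In round $t$ the learner plays $x_t\in[-1,1]^d$ and receives a subgradient $g_t$ of a convex loss at $x_t$. We bound
$$R_T:=\max_{u\in[-1,1]^d}\sum_{t=1}^T\langle g_t,x_t-u\rangle .$$
This quantity dominates the regret and equals it for linear losses. All our lower bounds use linear losses. The cube is the domain underlying the $\ell_\infty$ bounds of [1, 2, 5], and other radii follow by scaling.

Products, powers and inequalities of tensors are entrywise. We write $\operatorname{clip}$ for the projection onto $[-1,1]$, and $V_t:=\sum_{\tau\le t}g_\tau^2$.

### 2.2 Slices and consistent accumulators

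Following [2], a *tensor index* is a bijection from $[d]$ to $[d_1]\times\dots\times[d_p]$. We assume $d_i\ge2$ and use the index to identify vectors with tensors. A *slice* is a set $s=\{I:I_i=j\}$. There are $m:=\sum_id_i$ slices, and each entry lies in $p$ of them. The slice-sum operator and its adjoint are
$$(AW)[s]:=\sum_{I\in s}W[I],\qquad (A^\top\lambda)[I]=\sum_{s\ni I}\lambda[s].$$
We call tensors of the form $A^\top\lambda$ *additive*. The state of extreme tensoring is $S_t:=AV_t$. We write $S^{(i)}$ for the part of $S$ along axis $i$, and $B(S)$ for the set of entries all of whose slices have positive sum.

**Definition 2.1.** If $S=AV$ for some $V\ge0$, let
$$\Psi(S):=\max\Big\{\sum_I\sqrt{W[I]}\;:\;W\ge0,\ AW\le S\Big\}.$$

The function $\Psi$ is nondecreasing and concave, and $\Psi(cS)=\sqrt c\,\Psi(S)$. Every feasible $W$ vanishes outside $B(S)$.

A maximizer satisfies $AW=S$. Indeed, the total slack is the same along every axis. If it were positive, each axis would have a slice with slack, and we could increase $W$ at their intersection.

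Finally, suppose the entries are partitioned into possibly empty sets $P_s\subseteq s$, one per slice. Cauchy–Schwarz on each part gives
$$\Psi(S)\le\sum_s\sqrt{|P_s|\,S[s]}.\tag{1}$$

## 3 Preconditioning by additive tensoring

For scalars $\eta>0$ and $z$, define
$$w(\eta,z):=\frac{1+\operatorname{clip}(\eta z)^2}{2\eta^2},\qquad 
\psi(\eta,z):=\min_{|x|\le1}\Big\{\frac{1+x^2}{2\eta}-zx\Big\}.$$
The minimum is attained at $x=\operatorname{clip}(\eta z)$, and $\partial_\eta\psi=-w$. Treating $\eta|z|\le1$ and $\eta|z|>1$ separately shows that
$$\eta\,w(\eta,z)\text{ is nonincreasing in }\eta,\qquad \eta^2w(\eta,z)\in[\tfrac12,1]\text{ is nondecreasing in }\eta.\tag{2}$$
In particular, $\psi$ is strictly convex in $\eta$.

> **Algorithm 1: Additive tensoring**
>
> Start from $x_1=0$, $h_0=0$, $S_0=0$. For $t=1,2,\dots$:
>
> 1. Receive $g_t$. Set $S_t:=S_{t-1}+Ag_t^2$ and $B_t:=B(S_t)$.
> 2. Let $z_t:=h_{t-1}x_t-g_t$.
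> 3. Find $\lambda_t\in\mathbb R^m$ such that $\eta_t:=A^\top\lambda_t$ is positive on $B_t$ and, for every slice $s$,
> $$\sum_{I\in s\cap B_t}w(\eta_t[I],z_t[I])=S_t[s].$$
> 4. On $B_t$, set $x_{t+1}:=\operatorname{clip}(\eta_tz_t)$ and $h_t:=1/\eta_t$. Elsewhere set both to zero.

Several features deserve comment:

- The tensors $\eta_t$, $h_t$ and $z_t$ are evaluated entry by entry when needed. Besides the iterate, only the $2m$ numbers $S_t,\lambda_t$ persist between rounds.
- On $B_{t-1}$, the update reads $x_{t+1}=\operatorname{clip}\big(\frac{\eta_t}{\eta_{t-1}}x_t-\eta_tg_t\big)$. The same rescaling of the iterate appears in stabilized mirror descent [6].
- Define the *surrogate accumulator* $W_t:=h_t^2(1+x_{t+1}^2)/2$. Step 3 says precisely that $AW_t=AV_t$.
- There is no learning rate or stabilizer to tune. Step 3 is a convex problem in $m$ variables (Lemma 4.4). Appendix A replaces it with an explicit multiplicative iteration.

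## 4 Regret analysis

### 4.1 Statement and discussion of the bounds

**Theorem 4.1.** *For every tensor index, every gradient sequence and every $T$, Algorithm 1 satisfies*
$$R_T\le2\,\Psi(S_T).$$

The next theorem shows that this is optimal at every value of $S$. It allows randomized algorithms with unlimited memory, whose regret is measured in expectation.

**Theorem 4.2.** *Let $S=AV$ for some $V\ge0$, and let $T\ge1$.*

*(a) If the learner is told that $S_T=S$, the minimax regret is exactly $\Psi(S)$.*

*(b) There are i.i.d. linear losses with $S_T=S$ on which every algorithm has expected regret at least $\Psi(S)/\sqrt3$.*

*(c) For $c<2$, no algorithm guarantees regret $c\,\Psi(S_T)$ on all sequences of all lengths.*

To compare with [2], let $\hat H_T$ and $H_T$ be the diagonal matrices with entries $(\varepsilon+V_T[I])^{1/2}$ and $\prod_{s\ni I}(\varepsilon+S_T[s])^{1/2p}$, respectively. Theorem 4.1 of [2] bounds the regret of extreme tensoring by $D_\infty\sqrt{2\operatorname{Tr}(H_T)\operatorname{Tr}(\hat H_T)}$, with a learning rate tuned to these final traces. The diameter of our cube is $D_\infty=2$.

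**Corollary 4.3.** *For every $\varepsilon\ge0$, Algorithm 1 satisfies*
$$R_T\le2\min\Big\{\sqrt{\operatorname{Tr}(H_T)\operatorname{Tr}(\hat H_T)},\ \ \min_i\sum_j\sqrt{(d/d_i)\,S_T^{(i)}[j]}\Big\}.$$

One untuned algorithm thus has the guarantee of tuned extreme tensoring and that of slice-wise AdaGrad along the best axis. By (1), it also competes with every assignment of individual entries to slices, chosen in hindsight.

The guarantee is monotone in the depth of tensoring. For $p=1$ we have $\Psi(S_T)=\sum_I\sqrt{V_T[I]}$, as for AdaGrad. Splitting an axis enlarges the feasible set in Definition 2.1. At every depth, $\Psi(S_T)\le(d\sum_t\|g_t\|_2^2)^{1/2}$, the bound of tuned gradient descent.

### 4.2 Proofs

We first check that Algorithm 1 is well defined. If $S_t=0$, there is nothing to solve.

**Lemma 4.4.** *Let $S=AV\neq0$ with $V\ge0$, and let $z$ be any tensor. There is an additive $\eta$, positive on $B:=B(S)$, with $\sum_{I\in s\cap B}w(\eta[I],z[I])=S[s]$ for every slice $s$.*

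*Proof.* Over those $\lambda$ for which $\eta=A^\top\lambda$ is positive on $B$, consider the convex function
$$\langle\lambda,S\rangle+\sum_{I\in B}\psi(\eta[I],z[I]).$$
The tensor $\bar V[I]:=\|V\|_1^{1-p}\prod_{s\ni I}S[s]$ has support $B$ and satisfies $A\bar V=S$. Hence $\langle\lambda,S\rangle=\langle\eta,\bar V\rangle$, and the function depends only on the restriction of $\eta$ to $B$. It is at least
$$\sum_{I\in B}\Big(\bar V[I]\,\eta[I]+\frac1{2\eta[I]}-|z[I]|\Big).$$
Its sublevel sets, viewed in $(0,\infty)^B$, are therefore compact, and a minimizer exists. Setting the derivative in $\lambda[s]$ to zero gives the required equation. ∎

The following inequality holds for any two consecutive values of a preconditioner entry.

**Lemma 4.5.** *Let $h\ge0$, $h'>0$, $g\in\mathbb R$ and $x,u\in[-1,1]$. Put*
$$z=hx-g,\quad x'=\operatorname{clip}(z/h'),\quad W=\tfrac12h^2(1+x^2),\quad W'=\tfrac12h'^2(1+x'^2).$$
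*Then*
$$g(x-u)\le h'(1+x'u)-h(1+xu)+\frac{W+g^2-W'}{h'}.$$

*Proof.* Expanding both sides verifies the identity
$$h'(h'-h-gx)+W+g^2-\frac{h'^2+z^2}2=\frac{(h'-h-gx)^2+g^2(1-x^2)}2 .$$
The right side is nonnegative. Dividing by $h'$, we obtain
$$gx\le h'-h+\frac{W+g^2-W'}{h'}-\frac{z^2-h'^2x'^2}{2h'} .$$
By the definition of $z$,
$$-gu=(h'x'-hx)u+(z-h'x')u .$$
Add the last two displays. If $|z|\le h'$, then $z=h'x'$ and the final term of each vanishes. Otherwise $x'=\operatorname{sign}z$, and
$$(z-h'x')u\le|z|-h'\le\frac{z^2-h'^2}{2h'},$$
so the two final terms have a nonpositive sum. ∎

**Lemma 4.6.** *Let $B_1\subseteq B_2\subseteq\cdots$ be sets of entries with $\operatorname{supp}g_t\subseteq B_t$. Run steps 2 and 4 of Algorithm 1 with arbitrary positive step sizes $\eta_t$ on $B_t$. Then*
$$R_T\le2\sum_I\sqrt{W_T[I]}+\sum_{t=1}^T\langle\eta_t,\;W_{t-1}+g_t^2-W_t\rangle,$$
*where the $t$-th inner product is taken over $B_t$.*

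*Proof.* Before an entry joins $B_t$, its gradient, iterate and preconditioner are zero. From then on, apply Lemma 4.5 to it. The terms $h(1+xu)$ telescope, leaving
$$h_T(1+x_{T+1}u)\le h_T(1+|x_{T+1}|)\le h_T\sqrt{2(1+x_{T+1}^2)}=2\sqrt{W_T}.$$
Summing over the entries proves the lemma. ∎

*Proof of Theorem 4.1.* The tensor $W_{t-1}+g_t^2-W_t$ is supported on $B_t$, where $\eta_t=A^\top\lambda_t$. Therefore
$$\langle\eta_t,W_{t-1}+g_t^2-W_t\rangle=\langle\lambda_t,\;S_{t-1}+Ag_t^2-S_t\rangle=0 .$$
Since $AW_T=S_T$, Lemma 4.6 gives $R_T\le2\sum_I\sqrt{W_T[I]}\le2\Psi(S_T)$. ∎

*Proof of Theorem 4.2.* Let $W^*$ attain $\Psi(S)$, so that $AW^*=S$. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Against linear losses whose gradients have conditional mean zero, every algorithm has expected regret $\mathbb E\|\sum_tg_t\|_1$.

(a) For the lower bound, take $g_1=\sigma_1\sqrt{W^*}$ and all later gradients zero.

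For the upper bound, apply Lemma 4.4 with $z=0$ and multiply the result by $\sqrt2$. This gives an additive $\eta$ such that $\eta^{-2}$, extended by zero outside $B=B(S)$, has slice sums $S$. In particular, $\langle\eta,V_T\rangle=\sum_{I\in B}1/\eta[I]$. Projected gradient descent from the origin with these fixed step sizes has regret at most
$$\frac12\sum_{I\in B}\frac1{\eta[I]}+\frac12\langle\eta,V_T\rangle=\sum_{I\in B}\frac1{\eta[I]}\le\Psi(S).$$

(b) Take $g_t=\sigma_t\sqrt{W^*/T}$ and put $X=\sum_t\sigma_t$. The expected regret is $\Psi(S)\,\mathbb E|X|/\sqrt T$. By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{T/3}$.

(c) Osękowski [13] proved that $2$ is the least constant $c$ for which
$$\mathbb E|M_T|\le c\;\mathbb E\Big(\sum_{t\le T}(M_t-M_{t-1})^2\Big)^{1/2}$$
holds for all $T$ and all real martingales $M_1,\dots,M_T$, with the convention $M_0=0$. Feed the gradients $\sigma_1(M_t-M_{t-1})$, with $\sigma_1$ independent of $M$, to a single entry. The expected regret is $\mathbb E|M_T|$, and $\Psi(S_T)$ is the square root on the right. A guarantee of $c\,\Psi(S_T)$ therefore forces $c\ge2$. ∎

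*Proof of Corollary 4.3.* The second bound follows from (1), with the slices of one axis as the parts.

For the first, we may take $\varepsilon=0$, since both traces increase with $\varepsilon$. Let $W$ be feasible for $\Psi(S_T)$. Summing over $B(S_T)$, Cauchy–Schwarz and then Hölder's inequality give
$$\Big(\sum_I\sqrt{W[I]}\Big)^2\le\operatorname{Tr}(H_T)\sum_I\prod_{i=1}^p\Bigg(\frac{W[I]}{\sqrt{S_T^{(i)}[I_i]}}\Bigg)^{1/p}\le\operatorname{Tr}(H_T)\prod_{i=1}^p\Big(\sum_j\sqrt{S_T^{(i)}[j]}\Big)^{1/p}.$$
By subadditivity of the square root, each sum over $j$ is at most $\operatorname{Tr}(\hat H_T)$. ∎

### 4.3 Other sketches of the accumulator

The argument applies to any summary of the past that confines $V_t$ to a convex set in a manner compatible with updates. Define
$$\phi(v,z):=\begin{cases}\sqrt{2v-z^2},&v\ge z^2,\\[2pt] 2\sqrt v-|z|,&0\le v<z^2.\end{cases}$$
Up to sign, this is the special function of [13]. It is concave in $v$, with infinite slope at $0$, and $v\mapsto\partial_v\phi(v,z)$ is the inverse of $\eta\mapsto w(\eta,z)$.

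**Theorem 4.7.** *Let $\mathcal W_0=\{0\}$. Suppose that after receiving $g_t$, the learner knows a compact convex set $\mathcal W_t\subseteq\mathbb R_{\ge0}^d$ with $\mathcal W_{t-1}+g_t^2\subseteq\mathcal W_t$. In Algorithm 1, let $B_t$ be the union of the supports of the members of $\mathcal W_t$, and replace step 3 by*
$$W_t:=\operatorname*{argmax}_{W\in\mathcal W_t}\sum_I\phi(W[I],z_t[I]),\qquad\eta_t:=\partial_v\phi(W_t,z_t)\ \text{ on }B_t .$$
*Then $R_T\le2\max_{W\in\mathcal W_T}\sum_I\sqrt{W[I]}$.*

*Proof.* The sets $B_t$ are nested and contain $\operatorname{supp}g_t$. The infinite slope at zero makes $W_t$ positive on $B_t$. There $W_t=w(\eta_t,z_t)$, so $W_t$ is the surrogate accumulator. First-order optimality gives $\langle\eta_t,W-W_t\rangle\le0$ for every $W\in\mathcal W_t$. Take $W=W_{t-1}+g_t^2$ and apply Lemma 4.6. ∎

For any matrix $C\in\mathbb R^{k\times d}$, we may take $\mathcal W_t=\{W\ge0:CW=CV_t\}$. Lagrange multipliers then give $\eta_t=C^\top\lambda_t$ on $B_t$, so $2k$ numbers persist between rounds.

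We may also combine sketches. The SM3 estimate $\nu_t[I]=\min_{s\ni I}\sum_{\tau\le t}\max_{J\in s}g_\tau[J]^2$ satisfies $\nu_t\ge\nu_{t-1}+g_t^2$. Taking $\mathcal W_t=\{0\le W\le\nu_t:AW=S_t\}$ yields
$$R_T\le2\min\Big\{\Psi(S_T),\ \sum_I\sqrt{\nu_T[I]}\Big\},$$
which includes the guarantee of [1, Proposition 1]. The KKT conditions give $\eta_t=\max\{A^\top\lambda_t,\ ((1+x_{t+1}^2)/2\nu_t)^{1/2}\}$ on $B_t$, so the persistent state still has size $O(m)$.

## 5 Comparison with product rules

We now separate the cost of compression from the cost of the geometric mean. We first identify accumulators for which compression costs only a constant factor. We then show that product rules fail on such accumulators.

### 5.1 Sorted tensor indices

Call a tensor *sorted* if its entries are nonincreasing in lexicographic order. For every shape, each nonnegative vector is sorted under some tensor index. A vector that is already nonincreasing is sorted under the default reshape.

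**Theorem 5.1.** *If $V_T$ is sorted, then for every order and shape,*
$$\Psi(S_T)\le(2+\sqrt2)\sum_I\sqrt{V_T[I]}.$$
*In particular, Algorithm 1 has regret at most $7\sum_I\sqrt{V_T[I]}$.*

Only the final accumulator needs to be sorted. The statement includes the shape $2\times\dots\times2$, which has $2\log_2d$ slices.

*Proof.* In this proof, number the axes from the least significant and the digits from zero. Entry $I$ then has position $\sum_iI_ib_i$, where $b_1=1$ and $b_{i+1}=b_id_i$.

Assign each nonzero position to the slice of its leading nonzero digit. For $j\ge1$, the slice $\{I_i=j\}$ receives $b_i$ entries. Assign position zero to any slice that contains it. With $a=\sqrt{V_T}$, inequality (1) gives
$$\Psi(S_T)\le N(a):=\|a\|_2+\sum_{i=1}^p\sum_{j\ge1}\sqrt{b_i}\,\big\|a|_{\{I_i=j\}}\big\|_2 .$$
The function $N$ is a norm, and $a$ is a nonnegative combination of indicators of prefixes. It therefore suffices to prove $N\le(2+\sqrt2)K$ for the indicator of the first $K$ positions.

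This is clear for $K=1$. Otherwise choose $\ell$ with $b_\ell<K\le b_{\ell+1}$. Axes $i>\ell$ contribute nothing. Along axis $\ell$, fewer than $K/b_\ell$ slices with $j\ge1$ meet the prefix, so by Cauchy–Schwarz this axis contributes at most $K$. An axis $i<\ell$ contributes at most
$$\sqrt{K(b_{i+1}-b_i)}\le(1+\sqrt2)\sqrt K\,\big(\sqrt{b_{i+1}}-\sqrt{b_i}\big),$$
because $b_{i+1}\ge2b_i$. Summing gives
$$N\le\sqrt K+K+(1+\sqrt2)(K-\sqrt K)\le(2+\sqrt2)K.\qquad∎$$

### 5.2 The cost of the geometric mean

A *product rule* is an update
$$x_{t+1}=\operatorname{clip}(x_t-\eta_tg_t),\qquad\eta_t[I]=c_t\Big(\varepsilon+\prod_{s\ni I}S_t[s]\Big)^{-\alpha}.$$
The scalars $c_t\ge0$ may depend arbitrarily on $t$, $T$ and the squared gradients. Projected extreme tensoring is the case $\alpha=1/2p$. Adafactor's factored estimate corresponds to $p=2$ and $\alpha=1/2$.

**Theorem 5.2.** *Let $d_1=\dots=d_p=n$ with $n,p\ge2$, and let $T\ge\max\{d,400^2\}$. Fix any tensor index and any product rule. In each of the following cases there are linear losses with $\Psi(S_T)\le7\sqrt T$ on which the rule has the stated regret.*

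*(a) If $\alpha=1/2p$ and $\varepsilon\ge0$, then $R_T\ge\frac1{160}(d/2n)^{1/4}\sqrt T$.*

*(b) If $\alpha\ge0$ is arbitrary, $\varepsilon=0$ and $n\ge p$, then $R_T\ge\frac1{320}\,n^{1/8}\sqrt T$.*

On the same losses, Algorithm 1 has regret at most $14\sqrt T$. The gap in (a) is of order $d^{1/8}$ for matrices and $d^{1/4}$ for the shape $2\times\dots\times2$.

As in the lower bound of Streeter and McMahan [16] for a global learning rate, we play oscillating gradients against large steps and persistent gradients against small ones. To handle arbitrary schedules, we use a quantile of the step sizes.

**Lemma 5.3.** *Let $T\ge400^2$ and $a_1,\dots,a_T\ge0$, and let $\mu$ be the $\lceil T/20\rceil$-th largest $a_t$. There are $g_t\in\{\pm1\}$ on which the scalar iteration $x_{t+1}=\operatorname{clip}(x_t-a_tg_t)$ has regret at least $y/80$, where $y:=\min\{T,\max(T\mu,1/\mu)\}$.*

*Proof.* Use the convention $\operatorname{sign}0=1$. To *pair* rounds $t$ and $t+1$, play $g_t=\operatorname{sign}x_t$ and $g_{t+1}=-g_t$. Against any comparator, a pair contributes $g_t(x_t-x_{t+1})\ge\min(a_t,1)\geq 0$. Any single round contributes at least $-2$. Since $y\ge\sqrt T\ge400$, it suffices to obtain regret $y/40-5$.

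Suppose $T\mu\ge1/\mu$. At least $T/40$ rounds of one parity have $a_t\ge\mu$. Pair every round $t<T$ of that parity with its successor. At most two rounds remain unpaired, so the regret is at least
$$(T/40-1)\min(\mu,1)-4\ge y/40-5 .$$

Suppose instead that $T\mu<1/\mu$, and put $L=\lfloor y/2\rfloor$. Call a round *large* if $a_t>\mu$. There are fewer than $T/20$ large rounds and at least $T/2L$ disjoint windows of $L$ consecutive rounds. Some window thus contains at most $L/10$ large rounds. Pair the rounds outside it, leaving at most two unpaired.

Let $\sigma$ be the sign of the iterate at the start of this window. Within the window, play $-\sigma$ in large rounds and $\sigma$ in the others. Then $\sigma x_t\ge-L\mu\ge-1/2$ throughout the window. Against the comparator $-\sigma$, each round that is not large contributes at least $1/2$. The regret is at least
$$\tfrac12\cdot\tfrac9{10}L-2\cdot\tfrac1{10}L-4=L/4-4\ge y/40-5.\qquad∎$$

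*Proof of Theorem 5.2.* We use gradients of fixed magnitudes $|g_t|=\beta$. The step sizes then do not depend on the signs. Each entry is a separate copy of the scalar problem, with steps $a_t[I]=\beta[I]\eta_t[I]$ and regret multiplied by $\beta[I]$. Choose the signs of each entry by Lemma 5.3.

Suppose two sets of entries $G,G'$ each have total $\beta$-weight at least $\omega$. Suppose also that $a_t[I']\le a_t[I]/r$ for all $t$, $I\in G$ and $I'\in G'$, where $1\le r\le T$. Then either every entry of $G$ has $\mu\ge\sqrt{r/T}$, or every entry of $G'$ has $\mu\le1/\sqrt{rT}$. All entries have nonnegative regret, so
$$R_T\ge\frac\omega{80}\sqrt{rT}.\tag{3}$$

We need two profiles. The *spike* has $\beta=1$ at the first entry $I^*$ and $\beta=1/d$ elsewhere. The *slab* has $\beta=n/d$ on the first slice of the most significant axis and $\beta=1/d$ elsewhere. Both are sorted and have $\sum_I\beta[I]\le2$, so Theorem 5.1 gives $\Psi(S_T)\le7\sqrt T$. For the spike at time $t$, slices through $I^*$ have sums in $[t,2t]$, and all other slices have sum $t/(dn)$.

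(a) Use the spike. For every $\varepsilon\ge0$ and every $I$, we have $\eta_t[I]\le\sqrt{2dn}\,\eta_t[I^*]$. The same holds if $\varepsilon$ is added to each slice sum, as in the analysis of [2]. Apply (3) with $G=\{I^*\}$, with $G'$ its complement, and with $\omega=1/2$ and $r=\sqrt{d/2n}$.

(b) If $\alpha\ge3/8$, use the spike. Let $G$ consist of the entries sharing no slice with $I^*$, and let $G'=\{I^*\}$. The weight of $G$ is $(1-1/n)^p\ge1/4$. For $I\in G$,
$$a_t[I]\ge\frac{(dn)^{p\alpha}}d\,a_t[I^*]=n^{p((p+1)\alpha-1)}a_t[I^*]\ge n^{1/4}a_t[I^*].$$

If $\alpha<3/8$, use the slab. Let $G$ be the heavy slice and $G'$ its complement, of weights $1$ and $1-1/n$. Along their axis the slice sums differ by a factor $n^2$, and along every other axis they are constant. Hence $a_t[I']=n^{2\alpha-1}a_t[I]\le n^{-1/4}a_t[I]$.

In both cases, (3) applies with $\omega=1/4$ and $r=n^{1/4}$. ∎

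## 6 Conclusion

The slice sums of extreme tensoring guarantee exactly as much as AdaGrad's trace on the worst accumulator consistent with them. Additive step sizes attain this guarantee within the optimal factor of two. The geometric mean can lose a polynomial factor even when compression loses only a constant.

Our optimality statements concern guarantees expressed through the slice sums, on the cube. Another method can do better on a particular sequence. We have not evaluated the algorithm empirically, and we leave open whether regret $O(\Psi)$ is possible in the same memory with a constant number of passes over each gradient.

## References

[1] R. Anil, V. Gupta, T. Koren, Y. Singer. Memory-efficient adaptive optimization. arXiv:1901.11150, 2019.

[2] X. Chen, N. Agarwal, E. Hazan, C. Zhang, Y. Zhang. Extreme tensoring for low-memory preconditioning. arXiv:1902.04620, 2019.

[3] A. Cutkosky. Combining online learning guarantees. COLT, 2019.

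[4] J. N. Darroch, D. Ratcliff. Generalized iterative scaling for log-linear models. *Ann. Math. Statist.* 43, 1972.

[5] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.

[6] H. Fang, N. Harvey, V. Portella, M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. ICML, 2020.

[7] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, E. Hazan. Sketchy: memory-efficient adaptive regularization with frequent directions. arXiv:2302.03764, 2023.

[8] D. J. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. arXiv:1803.07617, 2018.

[9] V. Gupta, T. Koren, Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

[10] V. Gupta, T. Koren, Y. Singer. Shampoo: preconditioned stochastic tensor optimization. arXiv:1802.09568, 2018.

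[11] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[12] D. D. Lee, H. S. Seung. Algorithms for non-negative matrix factorization. NIPS, 2000.

[13] A. Osękowski. Two inequalities for the first moments of a martingale, its square function and its maximal function. *Bull. Polish Acad. Sci. Math.* 53, 2005.

[14] N. Shazeer, M. Stern. Adafactor: adaptive learning rates with sublinear memory cost. ICML, 2018.

[15] R. Spring, A. Kyrillidis, V. Mohan, A. Shrivastava. Compressing gradient optimizers via count-sketches. ICML, 2019.

[16] M. Streeter, H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.

[17] S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: a unified analysis. arXiv:2503.10537, 2025.

[18] W. Zhang, R. Yu, P. Zhao. Matrix AdaGrad: row-wise and column-wise adaptive subgradient methods. arXiv:2609.21815, 2026.

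## A A fast implementation

### A.1 The iteration

Replacing the sum of rates by a power mean of order slightly below one makes step 3 well conditioned, at the cost of a constant factor in the regret. Let $p\ge2$ and
$$\gamma:=\frac1{1+\log_2p}\le\frac12,\qquad q:=1-\gamma .$$
These choices give $p^{\gamma/q}=2$ and $p^{1/q}=2p$.

Fix a round $t$, and write $S_s=S_t[s]$ and $z=z_t$. Restrict attention to slices with $S_s>0$ and to entries in $B_t$. For positive rates $\lambda$, define
$$\eta[I]:=\Big(\frac1p\sum_{s\ni I}\lambda_s^q\Big)^{1/q},\qquad W:=w(\eta,z),\qquad\rho_s:=\frac1{S_s}\sum_{I\in s}W[I]\Big(\frac{\eta[I]}{\lambda_s}\Big)^\gamma .$$
For $I\in s$, we have
$$\eta[I]\ge\frac{\lambda_s}{2p},\qquad\Big(\frac{\eta[I]}{\lambda_s}\Big)^\gamma\ge\frac12.\tag{4}$$

> **Algorithm 2: Replacement for step 3**
>
> 1. Set $\lambda_s:=\Lambda_s:=2p\sqrt{d/S_s}$ and $\delta_t:=1/(100t^2)$.
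> 2. While $\max_s|\rho_s-1|>\delta_t$, update all rates simultaneously:
> $$\lambda_s\leftarrow\lambda_s\max\{\sqrt{\rho_s},\ e^{-\gamma^2/4}\}.$$
> 3. Return $\lambda_t:=\lambda$, which determines $\eta_t:=\eta$.

One iteration is a slice-sum computation, taking $O(pd)$ operations and $O(m)$ working memory. The update and its majorization argument are in the style of iterative scaling [4] and of [12]. We use the standard monotonicity and concavity properties of power means [11].

**Theorem A.1.** *With Algorithm 2 in place of step 3, we have $R_T\le3\Psi(S_T)$. Round $t$ takes $O\big(\log^4(2p)\,\log(dt\chi_t)\big)$ iterations, where $\chi_t$ is the ratio of the largest to the smallest nonzero entry of $S_t$.*

### A.2 Proof of the regret bound

The power mean is concave and homogeneous, with partial derivatives $\frac1p(\eta[I]/\lambda_s)^\gamma$. So if $\lambda'$ produces $\eta'$, then
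$$\eta'[I]\le\frac1p\sum_{s\ni I}\Big(\frac{\eta[I]}{\lambda_s}\Big)^\gamma\lambda'_s,$$
with equality for $\lambda'=\lambda$. The power mean is also at most the arithmetic mean. Together with the stopping rule, and with $\delta_0:=0$, these facts give
$$\begin{aligned}
\langle\eta_t,W_{t-1}\rangle&\le\tfrac{1+\delta_{t-1}}p\langle\lambda_t,S_{t-1}\rangle,\\
\langle\eta_t,g_t^2\rangle&\le\tfrac1p\langle\lambda_t,S_t-S_{t-1}\rangle,\\
\langle\eta_t,W_t\rangle&\ge\tfrac{1-\delta_t}p\langle\lambda_t,S_t\rangle .
\end{aligned}$$
By (2), $\eta_tW_t\le\sqrt{W_t}$. Hence
$$\langle\eta_t,W_{t-1}+g_t^2-W_t\rangle\le\frac{\delta_{t-1}+\delta_t}{p}\langle\lambda_t,S_t\rangle\le\frac{\delta_{t-1}+\delta_t}{0.99}\sum_I\sqrt{W_t[I]} .$$
The last coefficients sum over $t$ to less than $0.04$. By (4) and the stopping rule, $AW_t\le2.02\,S_t$, so $\sum_I\sqrt{W_t[I]}\le\sqrt{2.02}\,\Psi(S_T)$ for $t\le T$. Lemma 4.6 now yields $R_T\le2.04\sqrt{2.02}\,\Psi(S_T)\le3\Psi(S_T)$. ∎

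### A.3 Proof of the iteration bound

Put $\pi_s:=\lambda_sS_s/p$, and define a potential and a residual by
$$F(\lambda):=\sum_s\pi_s+\sum_I\psi(\eta[I],z[I]),\qquad E(\lambda):=\sum_s\pi_s(\sqrt{\rho_s}-1)^2 .$$

**Invariants.** By (2) and (4), $\rho_s\le(\Lambda_s/\lambda_s)^2$ for every $\lambda$. Thus $\rho_s\le1$ initially, and the iteration preserves $\lambda_s\le\Lambda_s$.

It also preserves $\rho_s\le e^\gamma$. One iteration multiplies each $\eta[I]$ by at least $e^{-\gamma^2/4}$. By (2), it therefore multiplies $W[I]\eta[I]^\gamma$ by at most $e^{\gamma^2/2}$. It multiplies $\lambda_s$ by at least $\sqrt{\rho_s}$. The new ratio is at most $e^{\gamma^2/2}\rho_s^{1-\gamma/2}\le e^\gamma$.

Next, each slice $s$ contains an entry $I$ with $V_t[I]\ge S_s/d$. All slices through $I$ have sum at least $S_s/d$, so $\eta[I]\sqrt{S_s}\le2pd$. Keeping only this entry in $\rho_s$ and using $W\ge1/(2\eta^2)$, we get
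$$2\ge\rho_s\ge\frac{(\lambda_s\sqrt{S_s})^{-\gamma}}{8p^2d^2}.$$
Throughout the iteration, it follows that
$$\frac1p(4pd)^{-2/\gamma}\sqrt{S_s}\le\pi_s\le2\sqrt{dS_s}.\tag{5}$$

**Descent.** Let $\lambda'_s=y_s\lambda_s$ with $y_s>0$. For each entry $I$, the weights $\theta_{I,s}:=\frac1p(\lambda_s/\eta[I])^q$, $s\ni I$, sum to one. They satisfy
$$\Big(\frac{\eta'[I]}{\eta[I]}\Big)^q=\sum_{s\ni I}\theta_{I,s}\,y_s^q,\qquad\sum_{I\in s}\theta_{I,s}\,\eta[I]W[I]=\pi_s\rho_s.\tag{6}$$
Keeping the old minimizer in the definition of $\psi$ gives $\psi(\eta',z)\le\psi(\eta,z)+\eta W(\eta/\eta'-1)$. The power mean dominates the harmonic mean, so $\eta[I]/\eta'[I]\le\sum_s\theta_{I,s}/y_s$. Summing over entries with (6),
$$F(\lambda')\le F(\lambda)-\sum_s\pi_s(1-y_s)(1-\rho_s/y_s).$$
If $y_s=\sqrt{\rho_s}$, the coefficient of $\pi_s$ in this sum is $(\sqrt{\rho_s}-1)^2$. If $y_s=e^{-\gamma^2/4}>\sqrt{\rho_s}$, then $1-y_s\ge\gamma^2/8$ and $1-\rho_s/y_s\ge1-\sqrt{\rho_s}\ge(1-\sqrt{\rho_s})^2$. Each iteration therefore satisfies
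$$F(\lambda')\le F(\lambda)-\frac{\gamma^2}8E(\lambda).\tag{7}$$

**Suboptimality.** As a function of $\eta^q$, the quantity $\psi(\eta,z)$ has derivative $-w\eta^\gamma/q$, which is nondecreasing by (2). It is thus convex in $\eta^q$. Its tangent inequality and (6) give, for arbitrary $y_s>0$,
$$F(\lambda')-F(\lambda)\ge\sum_s\pi_s\Big(y_s-1-\frac{\rho_s}q(y_s^q-1)\Big)\ge-\sum_s\pi_s\,\xi(\rho_s),$$
where $\xi(\rho):=\frac\gamma q\rho^{1/\gamma}-\frac\rho q+1$. The last step minimizes each term at $y_s=\rho_s^{1/\gamma}$.

We have $\xi(1)=\xi'(1)=0$, and $\xi''(\rho)=\rho^{1/\gamma-2}/\gamma\le e/\gamma$ for $0<\rho\le e^\gamma$. On this range,
$$\xi(\rho)\le\frac e{2\gamma}(\rho-1)^2\le\frac8\gamma(\sqrt\rho-1)^2 .$$
Consequently,
$$F(\lambda)-\inf F\le\frac8\gamma E(\lambda).\tag{8}$$

**Termination.** By (7) and (8), each iteration multiplies $F-\inf F$ by at most $1-\gamma^3/64$. Applying both inequalities once more, the residual after $k$ iterations satisfies
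$$E_k\le64\,\gamma^{-3}e^{-k\gamma^3/64}E_0 .$$
Initially $\rho_s\le1$, so (5) gives $E_0\le2m\sqrt{d\max_sS_s}$. While the loop continues, some slice has $|\rho_s-1|>\delta_t$, and hence $E_k\ge\pi_s\delta_t^2/6$. Combining this with the lower bound in (5), and using $p\le m\le d$, we conclude that
$$k=O\big(\gamma^{-4}\log d+\gamma^{-3}\log(t\chi_t)\big).\qquad∎$$
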